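# On the limits of momentum acceleration for relaxed greedy Kaczmarz methods for the matrix equation $AXB=C$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix equation relaxed greedy randomized Kaczmarz (ME-RGRK) method gains one digit in $O(1/\rho)$ iterations, where $1/\rho$ is a squared scaled condition number. Polyak's and Nesterov's momentum terms have been added to it in order to lower this count. We prove that momentum cannot lower its order in the worst case. For every relaxation parameter $\theta<1$, there are equations and a simple admissible selection rule for which every recurrence with a fixed number of stored matrices needs $\Omega(1/\rho)$ iterations. This holds even if the coefficients are chosen with knowledge of the solution and the size of the equation is an arbitrarily small fixed power of $1/\rho$. For linear systems, we obtain nearly the same bound for every randomized algorithm with linear memory. It follows that the subgradient method has the optimal exponent among linear-memory methods for convex minimization when the oracle has a small relative error. We also improve a memory–query tradeoff for convex feasibility.

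## 1. Introduction

We study row-action solvers for the consistent matrix equation
$$AXB=C,\qquad A\in\mathbb R^{m\times n},\quad B\in\mathbb R^{n\times p},\tag{1.1}$$
whose minimum-norm solution is $X^*=A^\dagger CB^\dagger$. Let $a_i^T$ be the rows of $A$ and $b_j$ the columns of $B$. The loss of an index pair is
$$W_{i,j}(X)=\frac{|C_{i,j}-a_i^TXb_j|^2}{\|a_i\|^2\|b_j\|^2}.$$
Given $\theta\in[0,1]$, the relaxed greedy rule of Bai and Wu [1], carried over to (1.1) in [15], admits the pairs in
$$\Delta(X)=\Big\{(i,j):\ W_{i,j}(X)\ge\theta\max_{i',j'}W_{i',j'}(X)+(1-\theta)\frac{\|C-AXB\|_F^2}{\|A\|_F^2\|B\|_F^2}\Big\}.\tag{1.2}$$
The ME-RGRK method projects $X^{(k)}$ onto the scalar equation of some pair in $\Delta(X^{(k)})$. The squared error falls by the loss of that pair. Hence, for $X^{(0)}=0$ and every admissible selection,
$$\|X^{(k)}-X^*\|_F^2\le(1-\rho)^k\|X^*\|_F^2,\qquad \rho=\rho(A)\rho(B),\qquad \rho(A)=\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}.\tag{1.3}$$

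With uniform sampling and normalized rows, Nesterov's momentum reduces the count $O(1/\rho)$ to $O(\sqrt{mp/\rho})$, as Liu and Wright showed [9]. Wu, Zhou and Tian [16] added Polyak's and Nesterov's momentum to ME-RGRK, leaving the probabilities on $\Delta(X^{(k)})$ arbitrary. They observed speed-ups of about two and suggested adaptive parameters as the next step. However, their contraction factors are never smaller than $1-\rho$; see [10, 13] for related analyses. This leaves the question whether some form of momentum has a guarantee such as $\operatorname{poly}(m,p)\,\rho^{-1/2}$ under the rule (1.2).

It is known that inexactness can destroy acceleration when the dimension is at least the number of iterations [6, 7]. Such results do not answer our question, which concerns $1/\rho\gg mp$. In that regime a method that stores all selected equations terminates in $n^2$ steps, so a lower bound must use the shortness of the recurrence.

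Woodworth and Srebro [14] raised the corresponding question about memory in convex optimization. For exact first-order oracles, the lower bounds in [4, 11] are polynomials of fixed degree in the dimension; see also [12]. The closest work is that of Blanchard [2], who proved that linear memory forces $\varepsilon^{-2+o(1)}$ queries for convex feasibility. The high-accuracy regime is studied in [17]. Blanchard's oracle need not return a nearly most violated constraint, whereas (1.2) demands one when $\theta$ is close to $1$.

In this work, we answer the question negatively for every $\theta<1$.

- No recurrence with a fixed number of stored matrices has a guarantee $\operatorname{poly}(m,p)\,\rho^{-1+\delta}$ with $\delta>0$, however its coefficients are chosen (Theorem 3.1).
- For linear systems, the same is true of arbitrary randomized algorithms with $O(n\log n)$ bits of memory, even when $1-\theta$ is a small negative power of $n$ (Theorem 3.2).

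We take the idea of nested layers of constraints from [2]. The principle that a small memory cannot hold many independent vectors nearly orthogonal to a random matrix is from [11]. Our counting resembles the pebbling argument of [8], and caching oracle answers is familiar from [3]. The new step is to show that small caches create this nested structure for one fixed matrix while every answer remains almost exactly greedy.

Section 2 describes the methods, the equation and the selection rule. Section 3 proves the lower bounds, Section 4 gives two applications, and Section 5 concludes.

*Notation.* We write $[\ell]=\{1,\dots,\ell\}$. The Euclidean, maximum and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$. The smallest nonzero singular value is $\sigma_{\min}$, and $e_j$ is a coordinate vector.

## 2. The momentum variants and a lazy selection rule

### 2.1. Two classes of methods

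A *selection rule* returns a pair $(i_k,j_k)$ for each iterate $X^{(k)}$ and may depend on earlier steps. It is *$\theta$-admissible* if it always returns a pair in $\Delta(X^{(k)})$.

**Definition 2.1.** An *$s$-term method* produces iterates $X^{(k)}\in\mathcal W_k$, where the subspaces $\mathcal W_k\subset\mathbb R^{n\times n}$ satisfy
$$\mathcal W_0=\{0\},\qquad \dim\mathcal W_k\le s,\qquad \mathcal W_{k+1}\subset\mathcal W_k+\operatorname{span}\{a_{i_k}b_{j_k}^T\}.$$
The subspaces and iterates may be chosen with full knowledge of $A$, $B$, $X^*$ and the selection rule.

**Remark 2.1.** Let $\Xi_k$ be the Kaczmarz correction at $X^{(k)}$, which is a multiple of $a_{i_k}b_{j_k}^T$. The Polyak variant in [16] is
$$X^{(k+1)}=X^{(k)}+\alpha_k\Xi_k+\beta_k(X^{(k)}-X^{(k-1)}),$$
and the Nesterov variant is
$$Y^{(k+1)}=X^{(k)}+\alpha_k\Xi_k,\qquad X^{(k+1)}=Y^{(k+1)}+\beta_k(Y^{(k+1)}-Y^{(k)}).$$
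Started from zero, both are $2$-term methods for arbitrary real $\alpha_k,\beta_k$. Restarts, iterate averaging and exact minimization over a bounded window of directions also fit Definition 2.1.

For a linear system $Ax=c$, that is, one unknown column and $B=1$, we can drop the span restriction.

**Definition 2.2.** An *$M$-bit method* has states $\omega_k\in\{0,1\}^M$, with $\omega_0=0$, and satisfies
$$x^{(k)}=\varphi_k(\omega_k,\xi),\qquad \omega_{k+1}=\psi_k(\omega_k,\xi,i_k,a_{i_k},c_{i_k}).$$
The maps $\varphi_k,\psi_k$ are arbitrary measurable functions. The random seed $\xi$ is independent of the system and does not count as memory.

Any proposed output can be regarded as the next iterate, so it suffices to bound the errors of the iterates.

### 2.2. A layered coefficient matrix

Fix integers $L\ge2$ and $d\ge100L$, and a number $\mu\ge1$. Put
$$n=d+2,\qquad D=\Big\lfloor\frac d{16L}\Big\rfloor\ge\frac d{25L},\qquad w_q=\mu^{1-q}\quad(q\in[L]).$$
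Write vectors in $\mathbb R^n$ as $(u,v)$ with $u\in\mathbb R^2$ and $v\in\mathbb R^d$. Let $f_1=(1,0)$ and $f_{2,3}=(\pm\frac12,\frac{\sqrt3}2)$.

The matrix $A$ has unit rows, listed in layers $0,1,\dots,L$. Layer $0$ consists of $d$ copies of each of $(f_1,0)$, $(f_2,0)$ and $(f_3,0)$. A row in layer $q\ge1$ has the form
$$a_i=\frac{(f_1,\;w_qg_i)}{\sqrt{1+w_q^2\|g_i\|^2}}.\tag{2.1}$$
Each of the layers $1,\dots,L-1$ has $D$ rows, with independent $g_i\sim N(0,I_d/d)$. Layer $L$ has $d$ rows, whose $g_i$ are $e_1,\dots,e_d$. Thus $4d\le m\le5d$.

Independently, draw $v^*\sim N(0,I_d/d)$, and set $x^*=(0,v^*)$ and $c=Ax^*$.

Let $G$ be the $(L-1)D\times d$ matrix whose rows are the Gaussian $g_i^T$. Its submatrices $G_q$, $G_{<q}$ and $G_{\le q}$ correspond to the indicated layers. Let $\mathcal E$ be the event that $\|v^*\|\le\sqrt2$ and all $(L-1)D$ singular values of $G$ lie in $[\frac12,\frac32]$.

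### 2.3. The lazy selection rule

The rule has parameters $t\in(0,1)$ and $K\in\mathbb N$. It keeps one buffer of row indices for each layer. All buffers are initially empty, and ties are resolved by the smallest index.

**Algorithm 1** (lazy selection at an iterate $x$).

1. If some buffered index $i$ has $|a_i^Tx-c_i|\ge t\|Ax-c\|_\infty$, return the buffered index with the largest absolute residual. Call this step a *hit*.
2. Otherwise, return the index with the largest absolute residual among all rows. Call this step a *miss* in the layer of that index.
3. After a miss, append the index to the buffer of its layer. If that buffer now has $K+1$ entries, discard the oldest.

We need two elementary properties of this construction.

**Proposition 2.1.** *Algorithm 1 is $\theta$-admissible whenever $t\ge1-(1-\theta)/10$. On $\mathcal E$, the matrix $A$ has rank $n$ and*
$$4d\mu^{2L-2}\le1/\rho(A)\le20d\mu^{2L-2}.\tag{2.2}$$
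*Also on $\mathcal E$, every $y=(u,v)$ with $\|Ay\|_\infty\le1$ satisfies*
$$|g_i^Tv|\le3/w_q\quad\text{for all rows $i$ in layer }q\ge1.\tag{2.3}$$

*Proof.* We have $\sum_l(f_l^Tu)^2=\frac32\|u\|^2$ and $\max_l(f_l^Tu)^2\ge\frac34\|u\|^2$. So the mean of $(a_i^Ty)^2$ over layer $0$ is at most $\frac23\|Ay\|_\infty^2$. This layer holds at least $\frac35$ of the rows, whence
$$\|Ay\|^2/m\le\tfrac45\|Ay\|_\infty^2.\tag{2.4}$$
The threshold in (1.2) is therefore at most $1-(1-\theta)/5\le t^2$ times the largest loss. This proves admissibility.

Layers $0$ and $L$ give
$$\|Ay\|^2\ge\tfrac{3d}2\|u\|^2+\tfrac12\|u_1\mathbf 1+w_Lv\|^2\ge d\|u\|^2+\tfrac14w_L^2\|v\|^2\ge\tfrac14w_L^2\|y\|^2.$$
For $u=0$ and $v\in\ker G$, we have $\|Ay\|\le w_L\|y\|$. Since $\|A\|_F^2=m$, (2.2) follows.

Finally, $\|Ay\|_\infty\le1$ implies $|u_1|\le1$. The denominator in (2.1) is at most $2$, so $|u_1+w_qg_i^Tv|\le2$. This gives (2.3). ∎

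**Proposition 2.2.** *Fix an interval of steps. Delete any rows that are neither buffered at its start nor selected during it, keeping the labels of the other rows. With the same initial buffers and iterates, Algorithm 1 makes the same selections, hits and misses on the smaller system. At each miss, the largest absolute residual is unchanged.*

*Proof.* Use induction on the steps. Deletion cannot increase the largest residual, so a hit remains a hit with the same answer. At a miss, the selected row attains the largest residual and has been retained. The test and the answer are therefore unchanged. ∎

By the same induction, an $M$-bit method started from the same state and seed produces the same iterates on the smaller system.

## 3. Convergence analysis

We begin with standard Gaussian estimates.

**Lemma 3.1.** *(a) [5, Theorem II.13] Let $\Gamma$ be an $N_1\times N_2$ matrix of independent standard normal entries, with $N_1\ge N_2$. For $\tau>0$, each of the events*
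$$\sigma_{\min}(\Gamma)<\sqrt{N_1}-\sqrt{N_2}-\tau,\qquad \sigma_{\max}(\Gamma)>\sqrt{N_1}+\sqrt{N_2}+\tau$$
*has probability at most $e^{-\tau^2/2}$.*

*(b) If $Z$ is standard normal in dimension at least $d/2$ and $z$ is fixed, then $\mathbb P(\|Z-z\|^2\le d/100)\le(e/51)^{d/4}$.*

Part (b) follows from Markov's inequality and $\mathbb E\,e^{-25\|Z-z\|^2}\le51^{-d/4}$. Part (a) with $\tau=\sqrt d/4$ gives $\mathbb P(\mathcal E)\ge1-3e^{-d/32}$.

The next lemma will show that iterates close to a small subspace cannot cause many misses in one layer.

**Lemma 3.2.** *Let $r\ge1$ be an integer, and suppose that*
$$K>\Big(\frac6{1-t}\Big)^r,\qquad\text{or that}\qquad t\sqrt K\le\tfrac14\ \text{ and }\ 2^K>(4K+1)^r.\tag{3.1}$$
*Let $z_1,\dots,z_K\in[-1,1]^K$ satisfy $z_j(j)=1$ and $|z_j(i)|\le t$ for $i<j$. Then no subspace of dimension at most $r$ is within Euclidean distance $(1-t)/4$ of every $z_j$.*

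*Proof.* Suppose $\mathcal Z$ is such a subspace. Let $z_j'$ be the orthogonal projection of $z_j$ onto it, and put $\eta=1-t$.

For $i<j$, coordinate $i$ shows that $\|z_i'-z_j'\|_\infty\ge\eta/2$. The open maximum-norm balls in $\mathcal Z$ of radius $\eta/4$ about the $z_j'$ are thus disjoint. They lie in the ball of radius $1+\eta/2$. Comparing volumes gives $K\le(2+4/\eta)^r\le(6/\eta)^r$, which contradicts the first alternative.

Assume the second alternative. Let the columns of $Q$ be an orthonormal basis of $\mathcal Z$, and let $Q_i^T$ be the rows of $Q$. Write $z_j'=Q\chi_j$, so that $\|\chi_j\|^2\le K$. Put
$$H_j=\frac1{4K}I+\sum_{i\le j}Q_iQ_i^T.$$
Then $Q_j^T\chi_j\ge\frac34$ and
$$\chi_j^TH_{j-1}\chi_j\le\tfrac14+\big(t\sqrt K+\tfrac14\big)^2\le\tfrac12.$$
The Cauchy–Schwarz inequality gives $Q_j^TH_{j-1}^{-1}Q_j\ge\frac98$, so $\det H_j\ge2\det H_{j-1}$. Since $H_K=(4K+1)H_0$, we obtain $2^K\le(4K+1)^r$, a contradiction. ∎

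Consider a miss in a layer $q\ge1$, and let $y=x-x^*$ be the error of the iterate. By the tie-breaking convention, $Ay\ne0$. Write $y/\|Ay\|_\infty=(u,v)$, and call $v$ the *probe* of the miss. On $\mathcal E$, every probe satisfies (2.3). Put
$$\gamma_q=\frac{1-t}{6w_{q+1}}=\frac{(1-t)\mu}{6w_q}.$$
The restriction on the method will enter only through the following property, in which $h$ is an integer.

> **(F)** For each $q\in[L-1]$ and each interval of steps with fewer than $h$ misses in layers $q,\dots,L$, all probes of the interval lie within distance $\gamma_q$ of one subspace of dimension at most $r-1$.

**Lemma 3.3.** *Assume $\mathcal E$, (3.1) and $2LK\le h\le d/4$. Define*
$$T_*=\frac d4\Big(\frac h{2LK}\Big)^{L-1}.\tag{3.2}$$
*A run of $T<T_*$ steps with property (F) selects fewer than $d/4$ distinct rows of layer $L$.*

*Proof.* Fix $q\in[L-1]$ and an interval with $LK$ misses in layers above $q$. Some layer $\ell>q$ has at least $K$ of them. Let $i_1,\dots,i_K$ be the rows selected at the first $K$, and $y_1,\dots,y_K$ the errors at those steps. Define
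$$z_j=\pm\frac{(a_{i_1}^Ty_j,\dots,a_{i_K}^Ty_j)}{\|Ay_j\|_\infty}\in[-1,1]^K,$$
with the sign chosen so that $z_j(j)=1$. For $l<j$, row $i_l$ is still buffered at the $j$th of these misses. Hence $|z_j(l)|<t$. In particular, the $K$ rows are distinct.

By (2.1), $z_j=\pm\Phi(u_1,v)$, where $(u,v)=y_j/\|Ay_j\|_\infty$ and the linear map $\Phi$ does not depend on $j$. On $\mathcal E$,
$$\|\Phi(0,v)\|\le\tfrac32w_\ell\|v\|\le\tfrac32w_{q+1}\|v\|.$$
Suppose the probes were within $\gamma_q$ of a subspace $V$ of dimension at most $r-1$. Then every $z_j$ would be within $(1-t)/4$ of $\Phi(\mathbb R\times V)$, contrary to Lemma 3.2. By (F), the interval therefore has at least $h$ misses in layers $q,\dots,L$.

Let $\nu_q$ be the number of misses in layers $q,\dots,L$ during the whole run. Splitting the run into disjoint intervals gives
$$\nu_q\ge h\Big\lfloor\frac{\nu_{q+1}}{LK}\Big\rfloor.$$
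If $\nu_{q+1}\ge LK$, this yields $\nu_q\ge\frac h{2LK}\nu_{q+1}\ge LK$. So $\nu_L\ge d/4$ would imply $T\ge\nu_1\ge T_*$. Hence $\nu_L<d/4$. The lemma follows because the first selection of any row is a miss. ∎

We can now prove the main result.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $\theta\in[0,1)$, let $s\ge1$ and $L\ge2$ be integers, and put*
$$\kappa=C_0L^4\Big(\frac{60}{1-\theta}\Big)^{s+4}.$$
*For every $n\ge\kappa$, there exist a consistent equation (1.1) and a deterministic $\theta$-admissible rule such that $m\le5n$, $p=n$, both $A$ and $B$ have rank $n$, $\rho\le n^{-L-1}$, and every $s$-term method satisfies*
$$\|X^{(k)}-X^*\|_F>\frac1{20}\|X^*\|_F\qquad\text{for all }k\le\frac{\kappa^{1-L}}{\rho}.$$

*Proof.* Use the construction of Section 2 with
$$t=1-\frac{1-\theta}{10},\qquad r=s+2,\qquad K=\Big\lfloor\Big(\frac6{1-t}\Big)^r\Big\rfloor+1,$$
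$$h=\Big\lfloor\frac d{10^5L^2}\Big\rfloor,\qquad \mu=\frac{252\sqrt{Ld}}{1-t}.$$
Then (3.1) holds. For large $C_0$, we also have
$$2LK\le h,\qquad 2h\le D/100,\qquad 2h\log(ed/h)\le D/36.$$

*Step 1: fixing the matrix.* Let $q\in[L-1]$, and let $S$ be a set of at most $2h$ rows from layers $q,\dots,L$. Let $U'$ be the row space of $G_{<q}$, and put
$$U=U'+\operatorname{span}\{g_i:i\in S\}.$$
The orthogonal complement $U''$ of $U'$ in $U$ has dimension at most $D/100$. It is independent of the rows of layer $q$ outside $S$, and there are at least $0.99D$ of these. By Lemma 3.1(a) with $\tau=\sqrt D/3$,
$$\|G_qz\|\ge\tfrac12\sqrt{D/d}\,\|z\|\ge\frac{\|z\|}{10\sqrt L}\qquad(z\in U''),\tag{3.3}$$
except with probability $e^{-D/18}$. There are at most $L(ed/h)^{2h}\le Le^{D/36}$ pairs $(q,S)$.

For $J\subset[d]$ with $|J|<d/4$, let $H_J$ be spanned by the rows of $G$ and the $e_j$ with $j\in J$. Its dimension is at most $d/2$. By Lemma 3.1(b),
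$$\operatorname{dist}(v^*,H_J)>\tfrac1{10}\quad\text{for all such }J,\tag{3.4}$$
except with probability $2^d(e/51)^{d/4}=(16e/51)^{d/4}$.

For large $C_0$, the sum $3e^{-d/32}+Le^{-D/36}+(16e/51)^{d/4}$ is less than one. Fix a realization satisfying $\mathcal E$, (3.4) and all instances of (3.3).

Take $z\in U$ and write $z=z'+z''$ with $z'\in U'$ and $z''\in U''$. On $\mathcal E$,
$$\|z'\|\le2\|G_{<q}z\|\le2\|G_{\le q}z\|,\qquad \|G_qz''\|\le\|G_qz\|+\tfrac32\|z'\|\le4\|G_{\le q}z\|.$$
Together with (3.3), this gives
$$\|z\|\le42\sqrt L\,\|G_{\le q}z\|\qquad(z\in U).\tag{3.5}$$

*Step 2: property (F).* Consider an $s$-term method for $Ax=c$, defined as in Definition 2.1 with vectors in place of matrices. Take an interval with fewer than $h$ misses in layers $q,\dots,L$. The set $S$ of rows selected from those layers during the interval has size at most $h+LK\le2h$. Let $U$ be the corresponding space from Step 1.

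Let $V_0$ be spanned by $v^*$ and the $v$-parts of the vectors stored at the start of the interval. Then $\dim V_0\le s+1=r-1$, and every probe of the interval lies in $V_0+U$.

Let $\Pi v$ minimize $\|G_{\le q}(v-z)\|$ over $z\in U$. By (3.5), $\Pi$ is a well-defined linear projection onto $U$, and $\|G_{\le q}\Pi v\|\le\|G_{\le q}v\|$. For each probe $v$, the vector $v-\Pi v$ belongs to $(I-\Pi)V_0$. Since $G$ has at most $d/16$ rows, (2.3) and (3.5) give
$$\|\Pi v\|\le42\sqrt L\,\|G_{\le q}v\|\le\frac{42\sqrt{Ld}}{w_q}=\gamma_q.$$
Thus (F) holds. By Lemma 3.3 and (3.4), after fewer than $T_*$ steps every vector in the span of the selected rows is farther than $\frac1{10}$ from $x^*$.

*Step 3: the matrix equation.* Set $B=I_n$, $X^*=x^*\mathbf 1^T$ and $C=AX^*$. At each step, choose the first column containing a residual entry of largest absolute value. Apply Algorithm 1 to that column, with separate buffers for each column. Since (2.4) holds in every column, this rule is $\theta$-admissible.

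Fix a column $j$. The space $\mathcal W_ke_j$ has dimension at most $s$. It can acquire the direction $a_{i_k}$ when $j_k=j$, and it cannot grow otherwise. So the steps with $j_k=j$ form an $s$-term method for $Ax=c$.

If $k<nT_*/2$, more than half of the columns have received fewer than $T_*$ steps. By Step 2,
$$\|X^{(k)}-X^*\|_F^2>\frac n{200}\ge\frac{\|X^*\|_F^2}{400}.$$
Finally, $\rho=\rho(A)/n$. By (2.2) and (3.2), $\rho\le n^{-L-1}$ and
$$\frac{nT_*}2\,\rho\ge\frac1{160}\Big(\frac h{2LK\mu^2}\Big)^{L-1}.$$
We have $h\ge d/(2\cdot10^5L^2)$ and $K\mu^2\le252^2Ld\,(60/(1-\theta))^{s+4}$. The right-hand side therefore exceeds $\kappa^{1-L}$ when $C_0$ is large. ∎

**Remark 3.1.** Fix $\theta$, $s$ and $L$, and let $n\to\infty$. Then $1/\rho$ has order $n^{L+1}$. By (1.3), ME-RGRK reaches relative error $\frac1{20}$ in $\lceil6/\rho\rceil$ steps. On these equations it is therefore optimal among all $s$-term methods, up to a constant factor.

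On the same equations, the accelerated method of [9] with uniform sampling needs only $O(n^{(L+3)/2})$ steps to reach that accuracy in mean square. The obstruction thus comes from the selection rule.

**Remark 3.2.** Since $\kappa^{L-1}\le\rho^{-\log\kappa/\log n}$, the number of steps is at least
$$\rho^{-1+\log\kappa/\log n}.$$
Fix $\delta\in(0,1)$, take $n=\lceil\kappa^{1/\delta}\rceil$, and let $L\to\infty$. Then $\rho^{-1+\delta}$ steps are necessary for equations whose size is only polylogarithmic in $1/\rho$. For fixed $\theta$ and $L$, the same formula shows that $s=o(\log n)$ stored matrices cannot improve the exponent.

We turn to methods that may perform arbitrary computations.

**Lemma 3.4.** *Assume (3.1) and $h=\lfloor D/4\rfloor\ge2LK$. Let $\Lambda>1$ and $\mu=15\Lambda\sqrt d/(1-t)$. For every $M$-bit method driven by Algorithm 1, the event $\mathcal E$ holds and $\|x^{(k)}-x^*\|>\frac1{10}$ for all $k<T_*$, except with probability at most*
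$$3e^{-d/32}+d^L\Big(\frac{16e}{51}\Big)^{d/4}+L\,d^{L(r+1)}\,2^{M+D}\,(6d)^{(L+1)K}\Lambda^{-rD/2}.\tag{3.6}$$

*Proof.* Let $T$ be the largest integer below $T_*$, so that $T+1\le d^L$. Suppose that $\mathcal E$ holds but (F) fails for some $q$ and some interval within the first $T$ steps. Choosing probes one at a time, we find $r$ probes $v_1,\dots,v_r$ of that interval with
$$\operatorname{dist}\big(v_j,\operatorname{span}\{v_1,\dots,v_{j-1}\}\big)>\gamma_q\qquad(j\in[r]).\tag{3.7}$$
Let $S$ consist of the rows of layer $q$ that are buffered at the start of the interval or selected during it. Then $|S|\le K+h\le D/2$.

Form a *record* consisting of:

- the layer $q$ and the set $S$;
- the first step of the interval and the $r$ steps giving the probes;
- the memory state and all buffers at the start of the interval.

There are at most $L\,d^{L(r+1)}2^{M+D}(6d)^{(L+1)K}$ possible records.

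Now fix any record. Delete the rows of layer $q$ outside $S$, and simulate the method on the remaining system from the recorded state and buffers. Discard the record if this is ill-defined or fails to give $r$ probes satisfying (3.7) at the recorded steps. The simulation depends only on $\xi$, $x^*$ and the retained rows. It is therefore independent of the deleted $g_i$.

Condition on the simulation. For a deleted row, given $g_i^Tv_1,\dots,g_i^Tv_{j-1}$, the variable $g_i^Tv_j$ is normal with variance greater than $\gamma_q^2/d$. The conditional probability that $|g_i^Tv_j|\le3/w_q$ is at most
$$\frac6{w_q}\cdot\frac{\sqrt d}{\gamma_q\sqrt{2\pi}}\le\frac{15\sqrt d}{(1-t)\mu}=\frac1\Lambda.$$
Hence all these inequalities hold, for all deleted rows and all $j\in[r]$, with probability at most $\Lambda^{-rD/2}$.

For the record of an actual failure, Proposition 2.2 shows that the simulated probes are the actual probes. They satisfy all these inequalities by (2.3). A union bound over the records gives the last term of (3.6).

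If $\mathcal E$ and (F) hold, Lemma 3.3 shows that the selected rows of layer $L$ correspond to a set $J\subset[d]$ with $|J|<d/4$. By Proposition 2.2, the iterates $x^{(0)},\dots,x^{(T)}$ equal those of the run with the other rows of layer $L$ deleted.

For each fixed $J$, the latter run depends on $v^*$ only through its projection onto the space $H_J$ in (3.4). Given $G$, the orthogonal component of $v^*$ is independent of that run and has dimension at least $d/2$. By Lemma 3.1(b), any given iterate of that run is within $\frac1{10}$ of $x^*$ with probability at most $(e/51)^{d/4}$. Summing over $J$ and $k$ gives the middle term. The first term bounds the probability that $\mathcal E$ fails. ∎

**Theorem 3.2.** *Fix $s\ge1$, an integer $L\ge2$ and $\delta\in(0,1)$. There is $\zeta>0$ such that, for all large $n$, there exist a random consistent system $Ax=c$ with at most $5n$ unit rows and a deterministic selection rule with the following properties.*

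*The rule is $\theta$-admissible for every $\theta\le1-n^{-\zeta}$. For every method with at most $sn\log_2n$ bits, with probability at least $\frac9{10}$ we have $\|x^*\|\le\sqrt2$, $\rho(A)\le n^{-L}$ and*
$$\|x^{(k)}-x^*\|>\tfrac1{10}\qquad\text{for all }k\le\rho(A)^{-1+\delta}.$$

*Proof.* Apply Lemma 3.4 with
$$\delta'=\frac\delta5,\qquad \Lambda=d^{\delta'},\qquad r=\Big\lceil\frac{50L(s+1)}{\delta'}\Big\rceil,\qquad \zeta=\frac{\delta'}{2r},$$
$$t=1-\frac{n^{-\zeta}}{10},\qquad K=\big\lfloor(60n^\zeta)^r\big\rfloor+1.$$
Admissibility follows from Proposition 2.1. For large $d$, we have $K\le d^{\delta'}$ and $\mu\le d^{1/2+2\delta'}$, and the hypotheses of the lemma hold.

The binary logarithm of the last term of (3.6) is at most
$$sn\log_2n+O(d)-(s+1)d\log_2d,$$
which tends to $-\infty$. The other two terms tend to zero. Moreover, for large $d$,
$$T_*\ge d^{(1-\delta')L},\qquad 8000\,d\mu^{2L-2}\le d^{(1+4\delta')L}.$$
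Since $(1-\delta')/(1+4\delta')>1-\delta$, we conclude that
$$T_*>\big(8000\,d\mu^{2L-2}\big)^{1-\delta}.\tag{3.8}$$
The theorem now follows from (2.2). ∎

**Remark 3.3.** On these systems, ME-RGRK is itself an $O(n\log n)$-bit method. Rounding each iterate with error at most $\rho(A)/100$ adds at most $\frac1{50}$ to the error bound. So the exponent $1$ of $1/\rho(A)$ in Theorem 3.2 cannot be raised.

## 4. Applications

We apply the construction to two oracle problems. In both, memory is counted as in Definition 2.2, and the oracle may depend on earlier queries but does not see the memory state or the seed.

### 4.1. Convex minimization with a relative error

Let $f$ be convex and $1$-Lipschitz, with minimum $f^*$. An oracle has *relative error $\eta$* if, at each query $x$, it returns an affine function $\ell\le f$ with
$$f(x)-\ell(x)\le\eta\,(f(x)-f^*).$$
An exact first-order oracle has $\eta=0$. The slope $g$ of $\ell$ satisfies $g^T(x-x^*)\ge(1-\eta)(f(x)-f^*)$. So for $\eta\le\frac12$ and $\|x^*\|\le2$, the usual analysis of the subgradient method gives accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ queries with linear memory.

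**Corollary 4.1.** *Fix $s\ge1$, an integer $L\ge2$ and $\delta\in(0,1)$. There is $\zeta>0$ such that, for all large $n$, the following holds for some $\varepsilon\in[n^{-L},n^{-L/2}]$.*

*For every randomized algorithm with $sn\log_2(1/\varepsilon)$ bits, there are a $1$-Lipschitz convex function on $\mathbb R^n$, with a minimizer of norm at most $2$, and an oracle of relative error $n^{-\zeta}$ such that, with probability at least $\frac9{10}$, none of the first $\varepsilon^{-2(1-\delta)}$ queries is $\varepsilon$-optimal.*

*Proof.* Use the proof of Theorem 3.2 with $sL$ in place of $s$. Put
$$f(x)=\|Ax-c\|_\infty,\qquad \varepsilon=\big(8000\,d\mu^{2L-2}\big)^{-1/2}.$$
For large $n$, this $\varepsilon$ lies in the stated range. The oracle returns $z\mapsto\pm(a_i^Tz-c_i)$, where Algorithm 1 selects $i$ and the sign makes the value at the query nonnegative. Its relative error is at most $1-t\le n^{-\zeta}$.

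On $\mathcal E$, if $\|x-x^*\|>\frac1{10}$, then (2.2) gives
$$f(x)\ge\sqrt{\rho(A)}\,\|x-x^*\|>2\varepsilon.$$
Apply Lemma 3.4 and (3.8), and fix an instance in $\mathcal E$ by averaging. ∎

### 4.2. Convex feasibility

In the feasibility problem, a separation oracle is given for a convex subset of the unit ball that contains a ball of radius $\varepsilon$. The task is to find a point of the set. Here the second alternative in (3.1) lets us treat memory $n^{1+a}$ for every $a<1$.

**Corollary 4.2.** *Fix $a\in(0,1)$ and an integer $L\ge2$. For all large $n$, there is $\varepsilon$ with $\varepsilon^{-2}=\Theta(n^{L+a}\log n)$ such that every randomized algorithm with $n^{1+a}$ bits fails on some feasibility instance, with probability at least $\frac9{10}$, during its first $\varepsilon^{-2(1-a)}$ queries.*

*Proof.* Apply Lemma 3.4 with
$$\Lambda=4,\qquad r=\lceil50Ln^a\rceil,\qquad K=\lceil r\log_2(5d)\rceil,\qquad t=\frac1{4\sqrt K}.$$
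For large $d$, we have $2LK\le h$ and $4K+1<5d$, so (3.1) holds. The binary logarithm of the last term of (3.6) is at most $n^{1+a}+O(d)-2n^ad$, which tends to $-\infty$. Also $\mu=\Theta(\sqrt d)$ and
$$T_*=\Theta\big(n^{(1-a)L+a}/\log^{L-1}n\big).$$

Let the feasible set be the ball about $x^*$ of radius
$$\varepsilon_0=t\,\big(8000\,d\mu^{2L-2}\big)^{-1/2}.$$
On $\mathcal E$, a query farther than $\frac1{10}$ from $x^*$ has selected residual greater than $2\varepsilon_0$ in absolute value. The selected row, suitably signed, therefore separates the query from this ball. At closer queries, let the oracle give any valid answer.

By Lemma 3.4, with probability at least $\frac9{10}$, the event $\mathcal E$ holds and no closer query occurs before step $T_*$. Fix an instance in $\mathcal E$ by averaging, and scale it by $\frac12$ so that it lies in the unit ball. With $\varepsilon=\varepsilon_0/2$, we have $\varepsilon^{-2}=\Theta(n^{L+a}\log n)$ and
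$$T_*\,\varepsilon^{2(1-a)}=n^{a^2-o(1)}\to\infty.\qquad ∎$$

**Remark 4.1.** For memory $n^{1+a}$, the exponents of $1/\varepsilon$ in [2] are at most $2(1-a)/(1+a)$ for deterministic algorithms and $2(1-4a)$ for randomized ones. Corollary 4.2 gives $2(1-a)$ for both.

For deterministic algorithms the models agree, because a history-dependent oracle is then just an iteration-dependent one. For randomized algorithms, [2] uses an oblivious oracle, which is a stronger requirement than ours. That paper also covers a wider range of $\varepsilon$.

## 5. Conclusions

For every $\theta<1$, the ME-RGRK method without momentum has the optimal worst-case dependence on the condition number among recurrences with a fixed number of stored matrices. In particular, adaptive step-sizes and momentum parameters cannot give an accelerated guarantee that is valid for all admissible selections. For linear systems, the exponent remains optimal among all algorithms with linear memory.

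We close with two comments on the scope of these results.

(1) The lower bounds use a selection rule that exploits the slack in (1.2). They make no claim about the exact rule $\theta=1$, or about sampling probabilities that depend only on the current residual. They do show that any proof of acceleration must use more than membership in $\Delta(X^{(k)})$.

(2) For fixed $\theta\in(0,1)$, the first bound in Lemma 3.2 is exponential in $r$, so the argument stops at about $\log n$ stored matrices. We do not know whether a polylogarithmic number of them permits acceleration under every admissible rule. Averaging over all of $\Delta(X^{(k)})$ and preconditioning with $(A^TA)^{-1}$ and $(BB^T)^{-1}$ also fall outside Definition 2.1. For a square unknown, these two inverses need only $O(n^2)$ storage, which is why Theorem 3.2 is stated for a vector unknown.
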